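\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\begin{document}

\title{On the acceleration of spectral gradient methods: weighted decrease versus quadratic termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted decrease versus quadratic termination}
\institute{}
\maketitle

\begin{abstract}
Spectral gradient methods, including those with quadratic termination, are much faster than steepest descent in practice, yet their general theory guarantees only order $\kappa$ iterations, where $\kappa$ is the condition number. We identify a property of the stepsizes that forces acceleration: each stepsize reduces some weighted norm of a recent gradient by a fixed factor $\delta<1$, and the weight may change at every step. On every strictly convex quadratic and at every iteration, any method with this property matches the best stepsize sequence that is chosen with full knowledge of the problem and tolerates relative errors slightly larger than $\delta$. The loss is a factor independent of the dimension and of the iteration count. The complexity is therefore $\kappa^\gamma$ up to logarithms, where $\gamma<1$ for every $\delta<1$ and $\gamma\to1/2$ as $\delta\to0$. Quadratic termination gives no such guarantee. We prove that every cyclic method with continuous stepsize formulas needs order $\kappa$ iterations in the worst case, and so does the adaptive method of Li and Huang for every threshold and reuse length. Changing its short stepsize makes the latter method accelerated.
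\end{abstract}

\section{Introduction}

We consider the gradient method $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$ and $\alpha_k>0$, for
\[
f(x)=\tfrac12x^TAx-b^Tx .
\]
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite with extreme eigenvalues $\lambda_1\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. All norms are Euclidean. The gradients satisfy
\begin{equation}\label{rec}
g_{k+1}=(I-\alpha_kA)g_k .
\end{equation}
The steepest descent (SD) stepsize $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$ leads to zigzagging \cite{akaike,forsythe}. Barzilai and Borwein (BB) \cite{bb} obtained much better performance with
\[
\alpha_k^{BB1}=\alpha_{k-1}^{SD},\qquad
\alpha_k^{BB2}=\chi(g_{k-1})\,\alpha_k^{BB1},\qquad
\chi(w):=\frac{(w^TAw)^2}{\|w\|^2\|Aw\|^2}.
\]

Yuan \cite{yuan} found a stepsize with which two dimensional quadratics are minimized in finitely many steps. This quadratic termination has since guided the design of many methods \cite{dy,fzz,sdc,hdl,xie}. Li and Huang \cite{lh} established it for the family
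\begin{equation}\label{family}
\alpha_k=\frac{\|\psi(A)g_k\|}{\|\psi(A)Ag_k\|},
\end{equation}
which contains the Dai--Yang stepsize \cite{daiyang}, by inserting a short stepsize $\tilde\alpha_k$. Their algorithm takes $\alpha_k^{BB1}$ when $\chi(g_{k-1})\ge\tau$, a test due to \cite{zgd}, and otherwise repeats $\tilde\alpha_{k-1}$. They proved the $R$-linear rate $1-1/\kappa$ through a condition called Property B, a relative of Dai's Property A \cite{dai}.

Neither property gives a rate better than that of SD. For the BB method the worst-case factor is exactly $(\kappa-1)/(\kappa+1)$ \cite{yy}. Recent superlinear results in arbitrary dimension exclude some starting points and let the cycle length grow with $n$ \cite{gu}. Order $\sqrt\kappa$ is attained by Chebyshev stepsizes \cite{young}, and asymptotically by methods that estimate the spectral interval and fill it with arcsine-distributed or Leja points \cite{pz,cr}.

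The usual explanation for the speed of BB-like methods is different: $1/\alpha_k$ comes close to whichever eigenvalue currently dominates the gradient and removes that component \cite{fletcher}. The difficulty is that a long step revives components removed earlier. Zhou, Gu and Yuan \cite{zgy} call this spectral rebound and study the ordering of steps in idealized models, without claiming complexity bounds. We know of no theorem showing that chasing eigenvalues improves the order $\kappa$.

We prove such a theorem under the following condition, which can be checked without knowing any eigenvalue.

\medskip\noindent\textbf{Property C.} There are $\delta\in(0,1)$, $M\ge1$ and an integer $m\ge0$ such that, for every $k$,
\begin{equation}\label{propC}
\|\psi_k(A)(I-\alpha_kA)g_v\|\le\delta\,\|\psi_k(A)g_v\|
\end{equation}
for some $v=v(k)$ with $\max\{k-m,0\}\le v\le k$ and some function $\psi_k$ satisfying $1\le\psi_k\le M$ on the spectrum of $A$.
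\medskip

Nothing is assumed about the order of the steps, and the method need not be monotone. For $\rho\in[0,1)$ let
\begin{equation}\label{robust}
R_k(\rho)=\inf_{\beta_1,\dots,\beta_k>0}\ \max_{s\in[1-\rho,1+\rho]^k}
\Big\|\prod_{l=1}^k(I-s_l\beta_lA)g_0\Big\| .
\end{equation}
This is the best residual that $k$ stepsizes, chosen with knowledge of $A$ and $g_0$, can guarantee when each carries a relative error of at most $\rho$. The value $R_k(0)$ is the residual of the minimal residual Krylov method, and $R_n(0)=0$ expresses quadratic termination. Our main result is that Property C implies
\[
\|g_k\|\le C\,R_k(\rho)\quad\text{for all }k,\qquad\delta<\rho<1,
\]
where $C$ does not depend on $k$, $n$ or $g_0$. In particular every fixed $\delta<1$ lowers the exponent of $\kappa$. We then show that cyclic methods with continuous stepsize formulas, and the algorithm of \cite{lh}, do not lower it, despite their termination properties.

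The proof of the main result discretizes ideas from weighted potential theory \cite{st}. It is related to the greedy construction of Leja points \cite{cr} and to the least action principle for sandpiles \cite{flp}. The lower bound for cyclic methods adapts Nash's fixed point argument \cite{nash}.

Section \ref{sec2} derives the consequences of Property C, and Section \ref{sec3} builds it into the method of \cite{lh}. The lower bounds are in Section \ref{sec4}, and Section \ref{sec5} discusses limitations.

\section{A new property and its consequences}\label{sec2}

Throughout this section Property C holds and $\rho\in(\delta,1)$ is fixed. The iteration stops if a gradient vanishes. Our bounds are trivial from then on, so all gradients below are nonzero. Put
\begin{gather*}
\eta=\frac{\rho-\delta}5,\qquad q=1+\eta,\qquad\sigma=\delta+3\eta,\qquad
N=\Big\lfloor\frac{\log\kappa}{\log q}\Big\rfloor,\\
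\Delta=\log M+\frac12\log\frac{N+1}\eta+(m+1)\log\frac{2\kappa}\delta,\\
B=(N+1)\Delta,\qquad D=4\Delta/\eta^2,\qquad C=e^{B+D}.
\end{gather*}
Note that $\eta<1/5$ and $\Delta>1$. For fixed $\delta$ and $\rho$,
\begin{equation}\label{sizeC}
\log C=O\big(\log(2\kappa)\log M+(m+1)\log^2(2\kappa)\big).
\end{equation}

The bands $I_i=[\lambda_1q^i,\lambda_1q^{i+1})$, $i\in\mathbb Z$, partition $(0,\infty)$, and $I_0,\dots,I_N$ cover the spectrum. Let $\Pi_i$ be the spectral projector of $A$ for $I_i$. Define
\[
\varphi_\sigma(t)=\max_{|s-1|\le\sigma}|1-st|=|1-t|+\sigma t,\qquad
K(d)=\log\varphi_\sigma(q^d),\quad d\in\mathbb Z .
\]
Thus $e^{K(d)}=1-(1-\sigma)q^d$ for $d\le0$ and $e^{K(d)}=(1+\sigma)q^d-1$ for $d\ge0$. The function $K$ strictly decreases on $d\le0$ and strictly increases on $d\ge0$, and $\delta\le e^{K(d)}\le2\kappa-1$ for $d\le N$.

The first lemma places $K$ between the actual steps and the perturbed steps in \eqref{robust}.

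\begin{lemma}\label{lband}
(i) For each $k$ there is $i_k\in\{0,\dots,N\}$ such that
\[
\|\Pi_{i_k}g_{v(k)}\|\ge\frac1M\sqrt{\frac\eta{N+1}}\,\|g_{v(k)}\|,
\]
and $|1-\alpha_k\lambda|\le e^{K(j-i_k)}$ for all $j$ and all $\lambda\in I_j$.

(ii) Let $1/\beta\in I_i$ and $\lambda\in I_j$. Then $e^{K(j-i)}\le|1-s\beta\lambda|$, where $s=1+\rho$ if $j\ge i$ and $s=1-\rho$ if $j<i$.
\end{lemma}

\begin{proof}
(i) Let $z=\psi_k(A)g_v$, and let $z'$ be its projection on the eigenspaces with $|1-\alpha_k\lambda|\le\delta+\eta$. By \eqref{propC}, $\|z-z'\|\le\frac\delta{\delta+\eta}\|z\|$, so $\|z'\|^2\ge\eta\|z\|^2$. Hence some $i$ satisfies $\|\Pi_iz'\|^2\ge\eta\|z\|^2/(N+1)$. The first claim follows from $\|\Pi_iz'\|\le M\|\Pi_ig_v\|$ and $\|z\|\ge\|g_v\|$.

The band $I_i$ contains some $\lambda'$ with $|1-\alpha_k\lambda'|\le\delta+\eta$. For $\lambda\in I_j$ we therefore have $\alpha_k\lambda=sq^{j-i}$ with $(1-\delta-\eta)/q\le s\le(1+\delta+\eta)q$. This gives $|s-1|\le\sigma$.

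(ii) Use $q^{j-i-1}<\beta\lambda<q^{j-i+1}$ together with $(1+\sigma)q\le1+\rho$ and $(1-\rho)q\le1-\sigma$.\qed
\end{proof}

For a function $F$ on $\mathbb Z$ write $F''(d)=F(d+1)-2F(d)+F(d-1)$. For $u\in\mathbb R_+^{N+1}$ and $j\in\mathbb Z$ let
\[
V_u(j)=\sum_{i=0}^Nu_iK(j-i).
\]

\begin{lemma}\label{lker}
(i) For $d\ne0$ we have $K''(d)<0$ and $K''(d)\le\frac{\eta^2}qK(d)$. Moreover, $K''(0)\le\frac{\eta^2}qK(0)+1$.

(ii) If $u\ne0$, then $V_u$ attains its minimum over $\mathbb Z$ at an index $i$ with $u_i>0$.
\end{lemma}

\begin{proof}
(i) On $d\le0$ we have $K=E$ with $E(d)=-\sum_{l\ge1}(1-\sigma)^lq^{ld}/l$. On $d\ge0$ we have $K(d)=\log(1+\sigma)+d\log q+E(d)$ with $E(d)=-\sum_{l\ge1}(1+\sigma)^{-l}q^{-ld}/l$. In both cases $E<0$ and $E\le K$. Since $q^l+q^{-l}-2\ge\eta^2/q$, we get $K''(d)=E''(d)\le\frac{\eta^2}qE(d)$ for $d\ne0$.

At the origin, $K(\pm1)-K(0)\le(1\pm\sigma)\eta/\sigma$, so $K''(0)\le2\eta/\sigma\le2/3$. Also $-\frac{\eta^2}qK(0)\le\eta^2/\sigma\le1/3$.

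(ii) The function $V_u$ decreases to the left of the support of $u$ and increases to the right of it. By (i) it is concave between consecutive points of the support.\qed
\end{proof}

For $h\in[-\infty,\infty)^{N+1}$, consider the linear program
\begin{equation}\label{LP}
\Phi(h)=\min\Big\{\sum_iu_i:\ u\ge0,\ \ h(j)+V_u(j)\le0\ \text{ for }0\le j\le N\Big\}.
\end{equation}
It is feasible because $K(j-N)<0$ for $j\le N$. The value $\Phi$ is nondecreasing, subadditive and positively homogeneous. If $h$ lists the logarithmic sizes of the bands, then $\Phi(h)$ is the fractional number of steps still needed. The key fact is that a step aimed at \emph{any} nearly dominant band is part of an optimal solution.

\begin{lemma}\label{lkey}
Suppose that $H\ge D$, that $h(j)\le H$ for all $j$, and that $h(i)\ge H-\Delta$. Then
\[
\Phi\big(h+K(\cdot-i)\big)\le\Phi(h)-1 .
\]
\end{lemma}

\begin{proof}
Let $u$ solve \eqref{LP} and put $V=V_u$. Since $h(i)>0$, we have $u\ne0$.

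We first show that constraint $l$ is active whenever $u_l>0$. Suppose it is not, and remove a small mass $t$ from $u_l$. If $0<l<N$, give $t/2$ to each neighbor of $l$. This changes $V(j)$ by $\frac t2K''(j-l)<0$ for every $j\ne l$. If $l$ is an endpoint and $N\ge1$, give $t$ to its only neighbor. By the monotonicity of $K$, this also strictly lowers $V(j)$ for every $j\ne l$ in $\{0,\dots,N\}$. If $N=0$, leave $u$ unchanged. In each case the total mass is the same and all constraints are strict. Scaling the vector down slightly then contradicts optimality.

Thus $V\ge-H$ on the support of $u$, and by Lemma \ref{lker}(ii) on all of $\mathbb Z$. Feasibility gives $V(i)\le\Delta-H$, so $V''(i)\ge-2\Delta$. On the other hand, Lemma \ref{lker}(i) gives $V''(i)\le\frac{\eta^2}qV(i)+u_i$. Therefore
\[
u_i\ge\frac{\eta^2}q(H-\Delta)-2\Delta\ge\Big(\frac{4-\eta^2}{1+\eta}-2\Big)\Delta\ge1 .
\]
Lowering $u_i$ by one yields a feasible vector for $h+K(\cdot-i)$.\qed
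\end{proof}

We apply Lemma \ref{lkey} to an envelope of the gradient. It costs little to allow errors, so we replace \eqref{rec} by
\begin{equation}\label{noisy}
g_{k+1}=(I-\alpha_kA)g_k+e_k,\qquad
\|e_k\|\le\bar\omega\delta e^{-B}\|g_k\|,\qquad
\bar\omega=\frac{1-\rho}{4\kappa}.
\end{equation}
Let $H_k=\log\|g_k\|$. Given $\omega\ge0$ and a vector $h_0\le H_0$, define
\[
h_{k+1}(j)=\min\{h_k(j)+K(j-i_k)+\omega,\ H_{k+1}\},\qquad d_k(j)=H_k-h_k(j).
\]
We call $h_k$ \emph{valid} if $\|\Pi_jg_k\|\le e^{h_k(j)}$ for all $j$. The depths $d_k\ge0$ satisfy
\begin{equation}\label{depth}
d_{k+1}(j)=\max\{0,\ d_k(j)+H_{k+1}-H_k-K(j-i_k)-\omega\}.
\end{equation}
Since $\|g_{k+1}\|\le2\kappa\|g_k\|$, a depth grows by at most $\log(2\kappa/\delta)$ per step. Lemma \ref{lband}(i) now gives
\begin{equation}\label{hit}
d_k(i_k)\le\Delta\quad\text{and}\quad d_{k+1}(i_k)\le\Delta
\qquad\text{if }h_{v(k)}\text{ is valid}.
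\end{equation}
The next lemma controls spectral rebound.

\begin{lemma}\label{lflat}
Assume \eqref{noisy}, and take $h_0\equiv H_0$ and $\omega=\bar\omega$. Then, for every $k$, the envelope $h_k$ is valid, $d_k\le B$, and
\begin{equation}\label{over}
\|g_k\|\le e^B\min_{t\le k}\|g_t\| .
\end{equation}
\end{lemma}

\begin{proof}
We prove the first two claims by induction, the case $k=0$ being clear. Since $d_{k-1}\le B$, the number $Y=e^{h_{k-1}(j)+K(j-i_{k-1})}$ is at least $\delta e^{-B}\|g_{k-1}\|$. Hence $\|\Pi_jg_k\|\le Y+\|e_{k-1}\|\le e^{\omega}Y$, and $h_k$ is valid.

For $0\le t\le k$ put
\[
F_t(j)=H_k-H_t-\sum_{l=t}^{k-1}\big(K(j-i_l)+\omega\big),\qquad
X_t=\max_{t\le l\le k}\max_jF_l(j).
\]
Unrolling \eqref{depth} gives
\begin{equation}\label{unroll}
F_t(j)\le d_k(j)\le d_t(j)+X_t .
\end{equation}
Let $n_t$ be the number of distinct indices among $i_t,\dots,i_{k-1}$. We show $X_t\le n_t\Delta$ by downward induction, starting from $X_k=0$. Let $t<k$. By Lemma \ref{lker}(ii), $F_t$ is maximal at some $j\in\{i_t,\dots,i_{k-1}\}$. Let $l<k$ be the last time with $i_l=j$. Then $n_{l+1}\le n_t-1$, and \eqref{unroll} and \eqref{hit} yield
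\[
F_t(j)\le d_k(j)\le d_{l+1}(j)+X_{l+1}\le\Delta+(n_t-1)\Delta .
\]
Since also $X_{t+1}\le n_t\Delta$, the downward induction is complete. Thus $d_k\le X_0\le B$.

Finally, $K(-i)\le-(1-\sigma)/\kappa\le-\omega$ for $0\le i\le N$, so $h_k(0)$ is nonincreasing in $k$. Therefore $H_k\le h_k(0)+B\le h_t(0)+B\le H_t+B$ for $t\le k$.\qed
\end{proof}

We can now prove the main result.

\begin{theorem}[Comparison with the best robust stepsizes]\label{tmain}
Let $\{g_k\}$ satisfy \eqref{rec} with stepsizes that have Property C, and let $\rho\in(\delta,1)$. Then $\|g_k\|\le C\,R_k(\rho)$ for every $k$.
\end{theorem}

\begin{proof}
Fix $\beta_1,\dots,\beta_k>0$ and let $R$ be the corresponding maximum in \eqref{robust}. Define $p_l\in\mathbb Z$ by $1/\beta_l\in I_{p_l}$. Take $h_0(j)=\log\|\Pi_jg_0\|$ and $\omega=0$. By Lemma \ref{lband}(i), every $h_t$ is valid.

For a given $j$, choose the $s_l$ as in Lemma \ref{lband}(ii) and project on the band $I_j$. This gives
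\[
h_0(j)+\sum_{l=1}^kK(j-p_l)\le\log R\qquad(0\le j\le N).
\]
Moving each $p_l$ to the nearest index in $\{0,\dots,N\}$ does not increase the left side. Hence $\Phi_t:=\Phi(h_t-\log R)$ satisfies $\Phi_0\le k$.

Suppose that $H_t-\log R\ge D$ for all $t\le k$. By \eqref{hit}, Lemma \ref{lkey} applies at each of these times with $H=H_t-\log R$. It gives $\Phi_{t+1}\le\Phi_t-1$ for $t<k$, and $\Phi_k\ge1$. This contradicts $\Phi_0\le k$. So $\min_{t\le k}\|g_t\|\le e^DR$, and \eqref{over} gives $\|g_k\|\le CR$.\qed
\end{proof}

No $\rho<\delta$ is admissible. Indeed, for $A=I$ and $\alpha_k=1-\delta$ we have $\|g_k\|=\delta^k\|g_0\|$ and $R_k(\rho)=\rho^k\|g_0\|$.

A first consequence is an approximate termination property in every dimension. If the spectrum has $p$ clusters, then $\kappa$ enters only through logarithms.

\begin{corollary}\label{ccl}
In Theorem \ref{tmain}, suppose that every eigenvalue $\lambda$ satisfies $|1-\lambda/\theta_i|\le(1-\rho)/4$ for one of the points $\theta_1<\dots<\theta_p$ of $[\lambda_1,\lambda_n]$. Let $\bar\rho=(1+\rho)/2$ and $a=1+\lceil\log(2\kappa)/\log(1/\bar\rho)\rceil$. Then
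\[
\|g_k\|\le C\bar\rho^{\lfloor k/(2a^{p-1})\rfloor}\|g_0\| .
\]
\end{corollary}

\begin{proof}
A perturbed stepsize $1/\theta_i$ multiplies cluster $i$ by at most $\bar\rho$ in modulus, lower clusters by at most $1$, and higher clusters by at most $2\kappa\le\bar\rho^{1-a}$. Form a cycle that uses $1/\theta_i$ exactly $a^{i-1}$ times. Its length is at most $2a^{p-1}$, and it multiplies cluster $i$ by at most $\bar\rho^{a^{i-1}}\bar\rho^{-(a^{i-1}-1)}=\bar\rho$. Repeat the cycle and fill the remaining steps with $1/\lambda_n$.\qed
\end{proof}

For arbitrary spectra the exponent is determined by
\[
G(\gamma)=\sum_{l\ge0}\frac{(1+\rho)^{-l}}{l+\gamma}-\sum_{l\ge1}\frac{(1-\rho)^l}{l-\gamma},\qquad0<\gamma<1 .
\]
We have $G'\le-1$, and $G(\gamma)\to-\infty$ as $\gamma\to1$. Since
\[
0<(1+\rho)^{-l}-(1-\rho)^{l+1}\le(1+\rho)^{-l}(\rho+l\rho^2),
\]
we also have $0<G(1/2)\le\rho(3+\log(1+1/\rho))$. So $G$ has a unique zero $\gamma=\gamma(\rho)$, and
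\begin{equation}\label{gam}
\tfrac12<\gamma(\rho)<1,\qquad
\gamma(\rho)\le\tfrac12+\rho\big(3+\log(1+1/\rho)\big).
\end{equation}
For example, $\gamma(0.5)\approx0.73$ and $\gamma(0.1)\approx0.55$.

\begin{lemma}\label{lplan}
The vector $\mathbf 1$ of all ones satisfies $\Phi(\mathbf 1)\le2\kappa^\gamma/(1-\rho)$.
\end{lemma}

\begin{proof}
Scale so that $\lambda_1=1$, and write $L=\log\varphi_\rho$. Integration by parts and geometric series give, for every $c\in(0,1)$,
\begin{equation}\label{mellin}
\int_0^\infty L(t)t^{-c-1}dt=\frac1c\int_0^\infty L'(t)t^{-c}dt=\frac{G(c)}c .
\end{equation}
This vanishes at $c=\gamma$. Hence $\int_0^\infty L(\lambda/\theta)\theta^{\gamma-1}d\theta=0$ for all $\lambda>0$, and
\[
S:=\int_1^\infty L(t)t^{-\gamma-1}dt=-\int_0^1L(t)t^{-\gamma-1}dt\ge\frac{1-\rho}{1-\gamma}.
\]
Let $1\le\lambda\le\kappa$. As $L$ increases on $[1,\infty)$,
\[
\int_1^\infty L(\lambda/\theta)\theta^{\gamma-1}d\theta
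=-\int_0^1L(\lambda/\theta)\theta^{\gamma-1}d\theta\le-S .
\]
As $L$ is concave on $[0,1]$ with $L(0)=0$, we have $L(\lambda/\theta)\ge(\kappa/\theta)L(\lambda/\kappa)$ for $\theta\ge\kappa$. Let $\nu$ be the measure $\theta^{\gamma-1}d\theta$ on $[1,\kappa]$ plus an atom of mass $\kappa^\gamma/(1-\gamma)$ at $\kappa$. Then $\int L(\lambda/\theta)\,d\nu(\theta)\le-S$, and the mass of $\nu$ is at most $\kappa^\gamma/(\gamma(1-\gamma))$. By Lemma \ref{lband}(ii) with $\lambda=q^j$, the vector $u_i=\nu(I_i)/S$ is feasible for $\mathbf 1$. Its mass is at most $\kappa^\gamma/(\gamma(1-\rho))$.\qed
\end{proof}

\begin{theorem}[Acceleration]\label{trate}
Let $\{g_k\}$ satisfy \eqref{rec}, or more generally \eqref{noisy}, with stepsizes that have Property C, and let $\rho\in(\delta,1)$. Then
\begin{equation}\label{rate}
\|g_k\|\le C\exp\Big(-\frac{(1-\rho)k}{4\kappa^{\gamma(\rho)}}\Big)\|g_0\|\qquad\text{for every }k .
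\end{equation}
For a given $k$, the hypotheses are needed only for the first $k$ steps.
\end{theorem}

\begin{proof}
Use the envelope of Lemma \ref{lflat}. Put $\ell=H_0-\min_{t\le k}H_t$ and $\Phi_t=\Phi(h_t-H_0+\ell+D)$. For $t<k$, Lemma \ref{lkey} applies with $H=H_t-H_0+\ell+D\ge D$. Together with subadditivity and Lemma \ref{lplan}, it gives
\[
\Phi_{t+1}\le\Phi_t-1+\bar\omega\,\Phi(\mathbf 1)\le\Phi_t-\tfrac12 .
\]
Hence $k/2\le\Phi_0\le2(\ell+D)\kappa^\gamma/(1-\rho)$. Insert this lower bound for $\ell$ into $H_k\le H_0-\ell+B$, which is \eqref{over}.\qed
\end{proof}

If $m$ and $\log M$ are polylogarithmic in $\kappa$, then so is $\log C$, by \eqref{sizeC}. The restriction $\delta<1$ is sharp: the constant stepsize $1/\lambda_n$ satisfies \eqref{propC} with $\delta=1$, and its rate is $1-1/\kappa$.

\section{A new gradient method}\label{sec3}

The long steps of the algorithm in \cite{lh} already have Property C if $\tau>1/2$. Indeed, for $w\ne0$,
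\begin{equation}\label{ident}
\frac{\|(I-\alpha A)w\|^2}{\|w\|^2}=
\begin{cases}
1/\chi(w)-1,&\alpha=w^Tw/w^TAw,\\
2-2\sqrt{\chi(w)},&\alpha=\|w\|/\|Aw\|.
\end{cases}
\end{equation}
Only its short steps are untested. Algorithm \ref{alg} replaces them by a retarded member of the family \eqref{family}, with $\psi(A)=A^j$, that has passed the same test. After initialization it uses two matrix-vector products per iteration and a fixed number of vectors. It needs no spectral information.

\begin{algorithm}[ht]
\caption{An adaptive gradient method with tested short steps}\label{alg}
Choose $x_0$ and $\tau\in(1/2,1)$. Set $w:=g_0$ and $k:=0$.\\
\lWhile{$\chi(w)<\tau$}{$w:=Aw/\|Aw\|$}
\While{$g_k\ne0$}{
\lIf{$\chi(w)\ge\tau$}{$\hat\alpha:=\|w\|/\|Aw\|$}
\leIf{$k\ge1$ and $\alpha_k^{BB2}/\alpha_k^{BB1}\ge\tau$}{$\alpha_k:=\alpha_k^{BB1}$}{$\alpha_k:=\hat\alpha$}
$x_{k+1}:=x_k-\alpha_kg_k$\\
\leIf{$\chi(w)\ge\tau$}{$w:=g_{k+1}$}{$w:=Aw/\|Aw\|$}
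$k:=k+1$
}
\end{algorithm}

\begin{theorem}\label{talg}
Let $s=\lfloor\log\kappa/\log(1/\tau)\rfloor$. Algorithm \ref{alg} has Property C with $\delta=\sqrt{1/\tau-1}$, $M=\kappa^s$ and $m=2s+1$. For fixed $\tau$ and $\rho\in(\delta,1)$, it reaches $\|g_k\|\le\epsilon\|g_0\|$ within
\[
O\big(\kappa^{\gamma(\rho)}(\log(1/\epsilon)+\log^3(2\kappa))\big)
\]
iterations.
\end{theorem}

\begin{proof}
For $g\ne0$, the quotients $r_i=g^TA^{i+1}g/g^TA^ig$ lie in $[\lambda_1,\lambda_n]$ and are nondecreasing by the Cauchy--Schwarz inequality. Since $\chi(A^jg)=r_{2j}/r_{2j+1}$, the product of these numbers over $0\le j\le s$ is at least $1/\kappa$. Hence
\begin{equation}\label{pigeon}
\max_{0\le j\le s}\chi(A^jg)\ge\kappa^{-1/(s+1)}>\tau .
\end{equation}
A vector $w$ started at $g_v$ therefore passes the test after $j\le s$ multiplications. The resulting $\hat\alpha$ is used only at iterations $k\le v+2s$. By \eqref{ident} and $2-2\sqrt\tau\le1/\tau-1$, it satisfies \eqref{propC} with $\psi_k(\lambda)=(\lambda/\lambda_1)^j$. A long step satisfies \eqref{propC} with $\psi_k=1$ and $v=k-1$. Now apply \eqref{rate} and \eqref{sizeC}.\qed
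\end{proof}

Any other stepsize may be substituted whenever it passes \eqref{propC}, so the same safeguard applies to other spectral methods. The tolerance of errors in Theorem \ref{trate} also gives a local result for general functions.

\begin{corollary}
Let $f$ be twice continuously differentiable near a stationary point $x^*$ at which $A=\nabla^2f(x^*)$ is positive definite. Run Algorithm \ref{alg} with $Aw$ replaced by $\nabla^2f(x_k)w$ and with the usual secant form of the BB stepsizes. For every $\rho\in(\sqrt{1/\tau-1},1)$, the bound \eqref{rate} holds, with some constant $C$, for all $x_0$ near $x^*$.
\end{corollary}

\begin{proof}
Fix $\delta\in(\sqrt{1/\tau-1},\rho)$ and a ball about $x^*$ on which $\|\nabla^2f-A\|\le\varepsilon\le\lambda_1/2$. Suppose that $x_0,\dots,x_k$ lie in the ball. The tested quantities and the stepsizes depend continuously on a unit vector $g_v/\|g_v\|$ and on finitely many matrices within $\varepsilon$ of $A$. Let $\varepsilon$ be small. By compactness and the strict inequality in \eqref{pigeon}, $w$ still passes after at most $s$ multiplications, and Property C holds for $A$ with this $\delta$. Moreover, $\alpha_t\le2/\lambda_1$ and $\|e_t\|\le\alpha_t\varepsilon\|g_t\|$, so \eqref{noisy} holds for $t<k$. Thus \eqref{rate} holds at $k$, and $\|x_{k+1}-x^*\|\le4C\|g_0\|/\lambda_1$. If $\|g_0\|$ is small, then $x_{k+1}$ lies in the ball, and induction applies.\qed
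\end{proof}

\section{Lower bounds}\label{sec4}

We first treat methods that repeat a fixed pattern of $T$ stepsize formulas. Let $A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$ have distinct eigenvalues. Let $\Sigma$ be the unit simplex of $\mathbb R^n$, and let $p_l\in\Sigma$ have the entries $(g_{lT}^{(i)})^2/\|g_{lT}\|^2$. A \emph{cyclic method} with memory $m\ge0$ chooses the stepsizes of cycle $l\ge m$ as
\[
a_l=\Psi(p_{l-m},a_{l-m},\dots,a_{l-1})\in\Omega=[0,\bar\alpha]^T,
\]
where $a_0,\dots,a_{m-1}$ are starting values. The map $\Psi$ and the bound $\bar\alpha$ may depend on $A$. Write $P_a(\lambda)=\prod_{t=1}^T(1-a^{(t)}\lambda)$. For a state $z=(p,a_0,\dots,a_{m-1})$, put
\[
u^{(i)}(z)=P_{\Psi(z)}(\lambda_i)^2\prod_{l<m}P_{a_l}(\lambda_i)^2,\qquad W(z)=p^Tu(z).
\]
Thus $W=\|g_{(m+1)T}\|^2/\|g_0\|^2$. We call the method \emph{regular} if $W$ is continuous and $\Psi$ is continuous wherever $W>0$. Singularities are thus allowed at the states where the method terminates.

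A method is regular if its stepsizes are bounded and depend continuously on the preceding data as long as no gradient vanishes. Indeed, the first vanishing gradient is small at nearby states, and bounded steps keep it small. This covers the BB methods, the family \eqref{family}, their cyclic and retarded combinations, Yuan's method \cite{yuan}, the Dai--Yuan method \cite{dy} and the SDC method \cite{sdc}. The last three have $m=0$.

\begin{theorem}\label{tcyc}
Let $n>2T$. For every regular cyclic method there are $g_0\ne0$ and $a\in\Omega$ such that, with starting values $a$,
\[
\|g_{lT}\|=\|P_a(A)\|^l\|g_0\|\qquad\text{for all }l .
\]
If the spectrum contains the $T+1$ extreme points of the Chebyshev polynomial of degree $T$ on $[\lambda_1,\lambda_n]$, then $\|g_k\|\ge e^{-2Tk/(\kappa-1)}\|g_0\|$ whenever $T$ divides $k$.
\end{theorem}

\begin{proof}
Consider the states $z=(p,a,\dots,a)$. For $a,a'\in\Omega$, the polynomial $P_{a'}^2P_a^{2m}$ has at most $2T<n$ distinct zeros. By compactness there is $c>0$ such that $\max_iu^{(i)}(z)\ge c$ at all these states. Let $\vartheta\in[0,1]$ be a continuous function of $W(z)$ that vanishes for $W\le c/(2n)$ and equals $1$ for $W\ge c/n$. Put $\tilde u=\vartheta u-(1-\vartheta)p$. By regularity,
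\[
(p,a)\longmapsto\big(\mathrm{Proj}_\Sigma(p+\tilde u),\ \vartheta\,\Psi(z)\big)
\]
is a continuous map of $\Sigma\times\Omega$ into itself. It has a fixed point by Brouwer's theorem. There $\tilde u^{(i)}\le p^T\tilde u$ for all $i$.

Suppose that $W<c/n$ at this point, and choose $i$ with $u^{(i)}\ge c$. Then $u^{(i)}>p^Tu$ and $p^{(i)}\le W/c<1/n\le p^Tp$. These give $\tilde u^{(i)}>p^T\tilde u$, a contradiction. Hence $\vartheta=1$ and $a=\Psi(z)$, and $p$ is supported on the maximizers of $u^{(i)}=P_a(\lambda_i)^{2m+2}$. With $g_0^{(i)}=\sqrt{p^{(i)}}$, every cycle reproduces $p$ and $a$. This proves the first claim.

Under the additional assumption, the classical alternation argument gives $\|P_a(A)\|\ge1/\cosh(Ty)$, where $\cosh y=(\kappa+1)/(\kappa-1)$. Finally, $\cosh(Ty)\le e^{T^2y^2/2}$ and $y^2/2\le2/(\kappa-1)$.\qed
\end{proof}

Slow orbits were known for particular rules, such as the BB method \cite{yy} and cyclic SD \cite{lw}. Theorem \ref{tcyc} shows that no regular rule beats the best fixed cycle of the same length in the worst case.

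The algorithm of Li and Huang \cite{lh} switches between formulas and needs a separate argument. We take $\psi(A)=I$, as in their experiments. The method starts with $\alpha_0=\alpha_0^{SD}$. Whenever a new stepsize is due, it takes one step $\alpha_k^{BB1}$ if $\chi(g_{k-1})\ge\tau$, and otherwise $r$ steps $\tilde\alpha_{k-1}$. With $c_j=g_k^TA^jg_k$, the number $1/\tilde\alpha_k$ is the larger root of
\begin{align*}
Q(\theta)&=(c_0c_3-c_1c_2)\theta^2-(c_0c_4-c_2^2)\theta+(c_1c_4-c_2c_3)\\
&=\sum_{\lambda<\lambda'}\mu_\lambda\mu_{\lambda'}(\lambda-\lambda')^2(\lambda+\lambda')(\theta-\lambda)(\theta-\lambda'),
\end{align*}
where $\mu_\lambda$ is the squared component of $g_k$ for the eigenvalue $\lambda$.

\begin{theorem}\label{tlh}
For every $\tau\in(0,1)$ and $r\ge1$ there is $c>0$ with the following property. For all large $\kappa$, there is a four dimensional problem with condition number $\kappa$ on which the Li--Huang method satisfies
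\[
\|g_k\|\ge c\,\kappa^{-2}\|g_0\|\qquad\text{for all }k\le c\kappa .
\]
\end{theorem}

\begin{proof}
Choose $a>1$ with $4a/(a+1)^2<\tau/2$. The eigenvalues will be $1,a,y,\kappa$. Implied constants depend only on $a$ and $r$. Let $J=\lfloor c'\kappa\rfloor$ with $c'>0$ small. We take as unknowns
\[
y\in[0.4\kappa,0.6\kappa],\qquad(z_0,\dots,z_J)\in[-1/4,1/4]^{J+1}.
\]
Put $\theta_j=\kappa/(1+e^{-z_j})\in[0.43\kappa,0.57\kappa]$ and $k_j=1+(j-1)r$. We seek an orbit with $\alpha_0=\alpha_1=1/\theta_0$ and $\alpha_k=1/\theta_j$ for $k_j<k\le k_{j+1}$, $1\le j\le J$.

Give $g_1$ the weights $(\mu_1,\mu_a,\mu_y)=(a,1,\kappa^{-4})$ and propagate them with these stepsizes. Then $\mu_y\le\kappa^{-4}$ throughout, while $\mu_1$ and $\mu_a$ are multiplied by $1-O(1/\kappa)$ at each step. For small $c'$ they stay above $0.9$ times their initial values.

The equation $Q(\theta_j)=0$ at time $k_j$ is linear in $\mu_\kappa$. Its solution is
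\[
\nu_j=\frac{\mu_1\mu_a(a-1)^2(a+1)}{(\mu_1+\mu_a)\kappa^3}\,e^{z_j}\big(1+O(1/\kappa)\big),
\]
where we used $\theta_j/(\kappa-\theta_j)=e^{z_j}$. Hence $\varepsilon_j=\log(\nu_{j+1}/\nu_j)-z_{j+1}+z_j$ is $O(1/\kappa)$ and is continuous in the unknowns.

From time $k_j$ to time $k_{j+1}$ there is one step $1/\theta_{j-1}$ and there are $r-1$ steps $1/\theta_j$. Since $|1-\kappa/\theta_j|=e^{-z_j}$, the values $\nu_j$ are consistent with \eqref{rec} exactly when
\begin{equation}\label{lin}
z_{j+1}+(2r-3)z_j+2z_{j-1}=-\varepsilon_j,\qquad1\le j<J .
\end{equation}
The homogeneous recurrence is that of the two dimensional cyclic BB method; see \cite{gu}. Its characteristic roots are distinct, as $(2r-3)^2\ne8$. It therefore has a bounded real fundamental solution on $\mathbb Z$, obtained by running each mode in a direction in which it does not grow. Convolving this solution with $-\varepsilon$ defines a vector $z'$ with entries $O(J/\kappa)$. Also define
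\[
y'=\theta_0+\frac{\kappa^{-4}}S,\qquad
S=\frac a{\theta_0-1}+\frac1{\theta_0-a}-\frac{\nu_1}{\kappa-\theta_0}=\Theta(1/\kappa).
\]
For small $c'$ and large $\kappa$, the map $(y,z)\mapsto(y',z')$ sends the box of unknowns continuously into itself. At a fixed point \eqref{lin} holds.

Take such a point, give $g_1$ the weight $\mu_\kappa=\nu_1$, and set $g_0=(I-A/\theta_0)^{-1}g_1$. The equation $y=y'$ says that $g_1^T(\theta_0I-A)^{-1}g_1=0$, that is, $\alpha_0^{SD}=1/\theta_0$. The component of $g_0$ for $y$ has size $\Theta(\kappa^2)$, and the others are $O(1)$. Thus $\chi(g_0)\ge\tau$ for large $\kappa$, and $\alpha_1=1/\theta_0$.

At each time $k_j$ we have $\chi(g_{k_j})\le\tau/(2\cdot0.9^2)+O(1/\kappa)<\tau$, so a short stepsize follows. The product of the roots of $Q$ is $O(c_1c_4)=O(\kappa)$, so $\theta_j$ is the larger root. The method therefore follows the prescribed orbit. Along it $\|g_k\|^2\ge0.9a$, while $\|g_0\|=O(\kappa^2)$.\qed
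\end{proof}

For comparison, Algorithm \ref{alg} reaches the same accuracy in $O(\kappa^\gamma\log^3\kappa)$ iterations. Lastly, we show that the exponent in Theorem \ref{trate} cannot be replaced by $1/2$ for any fixed $\delta$.

\begin{theorem}\label{texp}
For every $\delta\in(0,1)$ there are $\gamma'>1/2$ and $c>0$ with the following property. For arbitrarily large $\kappa$, some problem admits stepsizes that have Property C with $m=0$ and $M\le c\kappa^2$, and for which
\[
\liminf_{k\to\infty}\|g_k\|^{1/k}\ge\exp(-c\kappa^{-\gamma'}).
\]
\end{theorem}

\begin{proof}
Choose $a>1$ with $\delta_0=1-a^{-1/2}<\delta$. Let $A=\mathrm{diag}\{1,a,\dots,a^J\}$ and $g_0=\mathbf 1$, with components indexed from $0$. Take $\alpha_k=a^{-i-1/2}$, where $i$ maximizes $|g_k^{(i)}|$. Then \eqref{propC} holds with $\psi_k=M$ at $a^i$ and $\psi_k=1$ elsewhere, if $M^2=J\kappa^2/(\delta^2-\delta_0^2)$.

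Put $E(d)=\log|1-a^{d-1/2}|$. Letting $\rho\downarrow0$ in \eqref{mellin} gives $\int_0^\infty t^{-3/2}\log|1-t|\,dt=0$. On $(a^{d-1},a^d)$ the function $\log|1-t|$ is strictly concave, and $t^{-3/2}dt$ has mass $2(\sqrt a-1)a^{-d/2}$ and barycenter $a^{d-1/2}$. Jensen's inequality yields $\sum_{d\in\mathbb Z}a^{-d/2}E(d)>0$. By continuity, $\sum_da^{-\beta d}E(d)>0$ for some $\beta\in(1/2,1)$.

We have $E(d)<0$ for $d<0$ and $E(d)\le d\log a$ for $d>0$. Each step therefore changes $Y_k=\sum_{j=0}^Ja^{-\beta j}\log|g_k^{(j)}|$ by
\[
\sum_{j=0}^Ja^{-\beta j}E(j-i)\ge-\sum_{j>J}a^{-\beta j}j\log a=-O(\kappa^{-\beta}\log\kappa).
\]
Since $Y_0=0$ and $\log\|g_k\|\ge Y_k/\sum_{j=0}^Ja^{-\beta j}$, any $\gamma'\in(1/2,\beta)$ works.\qed
\end{proof}

\section{Conclusions and discussions}\label{sec5}

Property C turns the eigenvalue-chasing explanation of spectral gradient methods into a complexity theorem. The eigenvalues need only be located to a fixed relative accuracy, and the nearly dominant ones may be visited in any order. The method then keeps pace with the best robust stepsize sequence for the given problem. Quadratic termination alone does not improve the worst-case order $\kappa$, either in a regular cyclic method or in the adaptive method of \cite{lh}.

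The results have several limitations. The constant $C$ is large, and we report no numerical experiments, so we make no claim about the practical speed of Algorithm \ref{alg}. Theorems \ref{tcyc} and \ref{tlh} concern particular starting points and do not describe typical runs. Finally, Theorems \ref{trate} and \ref{texp} place the best exponent for a given $\delta$ strictly between $1/2$ and $1$, but its exact value remains open.

\end{document}
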